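# Cold-Start Calibration without Linear Structure: A Square-Root Law for Digital Twins under Response Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital twins are used to predict how people would answer a question that no person has yet been asked. Fan et al. (2026) justify linear methods for this task when humans and twins share a linear structure across questions. We show that coverage and response noise can take the place of that structure. There are $d$ questions with finitely many answers, and each human answer is, independently with probability $\eta$, a random lapse. We measure squared-error regret on a held-out question, averaged over the choice of that question.

Suppose the twins are also noisy in this sense, and the Kullback–Leibler divergence of the humans' joint answer law from theirs is at most $K$, where $K\ge1$. Then the best rule for twins is within $O_\eta(\psi(K/\sqrt d))$ of the best rule for humans, where $\psi(x)=x\sqrt{\log(e/x)}$ for $x\le1$ and $\psi(x)=1$ otherwise. For every simulator whose answer probabilities exceed the lapse floor by a fixed margin, this is the minimax rate for large $d$, even given unlimited human data on the other questions. The worst-case regret of such a simulator therefore vanishes exactly when $K=o(\sqrt d)$.

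We also give finite-sample methods. Suppose the human law is at most $\bar a$ times the twin law, and take any predictor class with Rademacher complexity at most $\sqrt{v/n}$. Then $O(\bar a^3v/\varepsilon^3)$ independent twins and $\widetilde O(1/(\eta\varepsilon^2))$ questions suffice to come within $\varepsilon$ of the best human predictor in the class. Each twin is queried once per question. Under the same assumptions, ridge regression can have constant regret with $\bar a=2$.

## 1 Introduction

### 1.1 Background

A digital twin is a language model prompted to answer as a particular person (Toubia et al., 2025). Twins are cheap to query, but their answers are biased. If some humans have answered the question of interest, their answers can be used to correct the bias (Angelopoulos et al., 2023). In the *cold-start* case, no human has answered it.

### 1.2 Problem and Existing Approaches

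Fan et al. (2026) formalize cold-start calibration. Humans answer a set of **reference questions**, and twins answer these together with a **target question**. Their *fit-and-transfer* procedure learns a reference-to-target rule on the twins and applies it to humans. It performs well in their experiments, even with inaccurate twins. This raises the question we study:

<p align="center"><i>When is a rule learned from twins as good as one learned from real human answers to the target?</i></p>

Three existing theories bear on it.

1. **Linear transfer.** The bounds of Fan et al. are small when the target is close to a diffuse linear combination of the references in both systems. For the bounds to vanish, the twins' sampling noise must also be averaged away by repeated queries. The authors leave methods beyond linear ones open.
2. **Domain adaptation.** Guarantees usually assume that the law of the target given the references is the same in both populations, or that proxies identify a latent shift.
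3. **Prediction with a wrong prior.** The chain rule for relative entropy bounds regret *summed over the number of references used*. It gives no vanishing bound against a competitor that uses all of them.

### 1.3 Core Idea and Contributions

People sometimes skip a question or answer it at random. On a long questionnaire, one additional lapse is nearly undetectable. Consequently, a typical single answer adds little evidence about whether an answer sheet came from a human or a twin. Equivalently, its conditional law given the other answers is nearly the same in the two populations.

All our guarantees assume lapse noise in the human answers (Assumption 3.1) and are averaged over the held-out question.

1. **A transfer inequality without structural assumptions.** For noisy twins at divergence $K$, the twins' Bayes rule has human regret at most $4\psi((1+K)/\sqrt{\eta d})$ (Theorem 4.1).
2. **A matching lower bound for each simulator.** For any fixed simulator with a margin above the lapse floor, any $K\ge1$ and large $d$, no cold-start method improves on this rate (Theorem 4.2).
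3. **Finite-sample learning of general predictor classes.** Under a bounded density ratio, a method trained only on twins competes with the best human predictor in the class (Theorem 5.1). The number of questions needed does not depend on the complexity of the class. For convex classes, a second method uses human reference data and requires only weighted least-squares fits (Theorem 5.2). Both bounds tolerate imperfect coverage.

Section 2 discusses earlier work, and Section 3 treats bounded density ratios as a warm-up. Sections 4 and 5 give the population-level and finite-sample results. Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Related Work

**Digital twins and cold start.** The problem and the leave-one-question-out protocol come from Fan et al. (2026). Their individual-level theorem covers a fixed target and fixed users, and it can give faster rates than ours when its structural conditions hold. Wang et al. (2026) study empirically whether twins can replace human measurements, and Xia (2026) derives minimax rates for a low-rank cold-start model. Both use some real outcomes on the target.

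**Distribution shift.** Adaptation without target labels is impossible in general (Ben-David et al., 2010). Universal adaptability assumes a shared conditional law (Kim et al., 2022). Work on latent shift assumes rank or completeness conditions (Alabdulmohsin et al., 2023; Tsai et al., 2024; Rahiminasab et al., 2026). We derive approximate equality of conditional laws from the number of noisy coordinates.

**Misspecified predictors.** Merging of opinions (Blackwell and Dubins, 1962) is asymptotic, and information bounds such as Barron's (1987) are cumulative. Li and Teng (2026) and Voitovych et al. (2026) give recent cumulative guarantees for approximate priors and simulators. The quantity we control is a total-variation version of the erasure divergence of Verdú and Weissman (2008).

**Aggregation.** Qian and Xu (2026) and Gao and Qian (2026) prove leave-one-out oracle inequalities for experts evaluated at fixed inputs. Our experts are arbitrary functions of the other answers, so hiding one answer changes their predictions on every question. Ordentlich (2013) meets a related difficulty when combining denoisers and addresses it by randomization.

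**Borrowed tools.** Lemma 3.1 uses the decomposition known in privacy as the blanket (Balle et al., 2019). The lower bounds use coset codes (Ozarow and Wyner, 1984), soft covering (Hayashi, 2006), and the $\sqrt d$ window familiar from finite-blocklength coding (Polyanskiy et al., 2010).

Algorithm 1 combines the idea of a list of hypotheses (Charikar et al., 2017) with discounted exponential weights (Cesa-Bianchi and Lugosi, 2006; Chernov and Zhdanov, 2010). Algorithm 2 combines multiplicative weights over records (Hardt and Rothblum, 2010) with the central condition (van Erven et al., 2015).

## 3 Warm-up: Twins That Cover the Humans

### 3.1 Problem Setup

Answers lie in a finite set $\mathcal A\subset[0,1]$ containing $0$ and $1$. A *sheet* is a vector $y\in\mathcal A^d$, and $y_{-j}$ omits question $j$. Let $P$ and $Q$ be the laws of a random human sheet and a random twin sheet. Their marginals without question $j$ are $P_{-j}$ and $Q_{-j}$.

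A *rule* $g=(g_1,\dots,g_d)$ consists of maps $g_j:\mathcal A^{d-1}\to[0,1]$, possibly randomized. Its risk on a fresh human is
$$
R_P(g)=\frac1d\sum_{j=1}^d\mathbb E_P\big(g_j(Y_{-j})-Y_j\big)^2 .
$$
The risk is minimized by the Bayes rule $m^P_j(y_{-j})=\mathbb E_P[Y_j\mid Y_{-j}=y_{-j}]$, which unlimited human target data would reveal. The *regret* is
$$
\operatorname{Reg}_P(g)=R_P(g)-R_P(m^P)=\frac1d\sum_j\mathbb E_P\big(g_j-m^P_j\big)^2 .
$$
The rule $m^Q$ is fit-and-transfer with an unrestricted model and unlimited twins.

**Problem 3.1 (Cold-start calibration).** For each $j$, construct $g_j$ from complete twin sheets and from human sheets with question $j$ removed, so that the regret is small.

Fix $\eta\in(0,1)$ and distributions $\pi_1,\dots,\pi_d$ on $\mathcal A$. Call a law **$\eta$-noisy** if it can be generated as follows. Draw a sheet from an arbitrary distribution. Then, independently for each $j$, replace answer $j$ by a draw from $\pi_j$ with probability $\eta$.

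**Assumption 3.1 (Lapses).** The human law $P$ is $\eta$-noisy, with $\eta$ and the $\pi_j$ known.

A law is $\eta$-noisy exactly when it is a mixture of product laws whose $j$th factors are at least $\eta\pi_j$. The assumption therefore holds in the response-kernel model of Fan et al. whenever every answer has probability at least $\eta/|\mathcal A|$. It also holds when answers are independently missing at rate $\eta$, with $\pi_j$ a point mass at a code for "missing."

Throughout, $N=\eta d$ is the expected number of lapses on a sheet, and
$$
\psi(x)=x\sqrt{\log(e/x)}\quad(0<x\le1),\qquad \psi(x)=1\quad(x>1).
$$
The function $\psi$ is nondecreasing, and $\psi(x)/x$ is nonincreasing.

### 3.2 One More Lapse

Let $T$ be the Markov kernel that picks $j$ uniformly and redraws answer $j$ from $\pi_j$.

**Lemma 3.1.** *If $P$ is $\eta$-noisy, then $PT\ll P$, and $s_P=PT/P-1$ satisfies*
$$
\mathbb E_Ps_P=0,\qquad \mathbb E_Ps_P^2\le\frac1N,\qquad \mathbb E_Pe^{\lambda s_P}\le e^{\lambda^2/N}\quad(\lambda\le N).
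$$
*Moreover, if $1\le\kappa\le\sqrt N$ and $\alpha_\kappa=2\psi(\kappa/\sqrt N)/\kappa$, then*
$$
\mathbb E_P\big(|s_P|-\alpha_\kappa\big)_+\le\frac{\kappa}{3N}.\tag{1}
$$

### 3.3 A Theoretical Case Study: Bounded Density Ratio

The condition $P\le\bar aQ$ says that a fraction $1/\bar a$ of the twin population is distributed like the humans. We are not told which twins these are. The condition is a nonlinear counterpart of the row-space inclusion of Fan et al.: a relation among answers that twins rarely violate is also rarely violated by humans.

**Proposition 3.1 (Transfer under coverage).**

*(a) If $P$ and $Q$ are $\eta$-noisy and $P\le\bar aQ$, then*
$$
\operatorname{Reg}_P(m^Q)\le\frac{1+\log\bar a}{\sqrt N}.
$$

*(b) There are absolute constants $c,N_0>0$ such that the following holds for $\eta\le1/2$, $N\ge N_0$ and $\bar a\ge2$. With $\mathcal A=\{0,\frac12,1\}$ and $\pi_j=\delta_{1/2}$, there exist an $\eta$-noisy $Q$ and a family of at most $\bar a$ $\eta$-noisy laws $P\le\bar aQ$ such that every rule constructed from $Q$ alone has regret at least $c\min\{1,\log\bar a/\sqrt N\}$ for some member of the family.*

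**Example 3.1 (Linear fit-and-transfer fails).** Group binary questions into pairs, with uniform lapses. Before lapses, each human answers both questions of a pair with the same fair bit, independently across pairs. Half of the twins do the same. The other half give opposite answers within every pair.

Then $P\le2Q$, but the twins' answers are pairwise independent. With unlimited twins, ridge, lasso and elastic net all predict $1/2$. Their regret is $(1-\eta)^4/4$ for every $d$. The rule $m^Q$ succeeds because the other pairs reveal which kind of respondent it faces.

**Example 3.2 (Noise and averaging are needed).** Let $Q$ be uniform on $\{0,1\}^d$. Without lapses, $P$ could be uniform on the even sheets or on the odd sheets. Both choices satisfy $P\le2Q$ and have the same reference marginals, so every method has regret at least $1/4$ for one of them.

With lapses, $P$ can still bias one prespecified question in an unknown direction. No vanishing guarantee can therefore hold for every individual target.

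## 4 Population-level Calibration

We now allow unbounded density ratios and measure the gap between the systems by $\mathrm{KL}(P\|Q)$.

### 4.1 The Transfer Inequality

**Theorem 4.1 (Transfer).** *Suppose $P$ and $Q$ are $\eta$-noisy and $\mathrm{KL}(P\|Q)\le K$. Then*
$$
\operatorname{Reg}_P(m^Q)\le\frac1d\sum_{j=1}^d\mathbb E_P\,\mathrm{TV}^2\big(P(\cdot\mid Y_{-j}),Q(\cdot\mid Y_{-j})\big)\le4\,\psi\!\left(\frac{1+K}{\sqrt{\eta d}}\right).
$$

**Discussion.** The bound does not depend on the alphabet size, the number of latent traits, or the form of the response kernels. When $K=o(\sqrt d)$ and $\eta$ is fixed, the covariate-shift assumption holds approximately for all but a vanishing fraction of targets.

Twins that are not noisy can be handled by projection. The $\eta$-noisy laws form a compact convex set. Let $Q^\circ$ minimize $\mathrm{KL}(\cdot\|Q)$ over this set. Csiszár's (1975) Pythagorean inequality gives $\mathrm{KL}(P\|Q^\circ)\le\mathrm{KL}(P\|Q)$ for every $P$ in the set. Hence $m^{Q^\circ}$ satisfies the same regret bound for arbitrary $Q$.

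### 4.2 A Lower Bound for Each Simulator

Define the minimax cold-start regret of a simulator by
$$
\mathfrak R(Q,K)=\inf_{\widehat g}\ \sup\big\{\mathbb E\operatorname{Reg}_P(\widehat g):P\text{ is }\eta\text{-noisy},\ \mathrm{KL}(P\|Q)\le K\big\}.
$$
Here $\widehat g_j$ may be any randomized function of $Q$ and of the *exact* reference law $P_{-j}$. This covers every method, including matrix completion, that uses independent twin and human samples of any size.

**Theorem 4.2 (The square-root law).** *Let $Q=\int\bigotimes_jq_j(\cdot\mid u)\,\nu(du)$, and suppose that for some $\gamma>0$,*
$$
q_j(a\mid u)\ge\eta\pi_j(a)+2\gamma\qquad\text{for all }j,a,u.
$$
*There are $c_\gamma,d_\gamma>0$, depending only on $\gamma$, such that for all $d\ge d_\gamma$ and $K\ge1$,*
$$
c_\gamma\,\psi\!\left(\frac K{\sqrt d}\right)\le\mathfrak R(Q,K)\le\frac8{\sqrt\eta}\,\psi\!\left(\frac K{\sqrt d}\right).
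$$
*The rule $m^Q$ achieves the upper bound.*

**Discussion.** For fixed $\eta$ and $\gamma$, all such simulators have the same minimax rate, including the logarithmic factor. Unrestricted fit-and-transfer attains this rate without using human data in training. The chain rule might suggest a rate of $K/d$, but once $K$ is of order $\sqrt d$, every method has constant worst-case regret.

### 4.3 Relation to Transferable Structure

**Remark 4.1 (Marginals and correlations may be wrong).** Let $Q=e^{-K}P+(1-e^{-K})Q'$, where $Q'$ is any $\eta$-noisy law. Then $\mathrm{KL}(P\|Q)\le K$. For $1\ll K\ll\sqrt d$, the twins' marginals and correlations are essentially those of the unrelated law $Q'$. Their Bayes rule is nevertheless nearly optimal for humans.

**Remark 4.2 (Row-space inclusion gives small divergence after resampling).** Take conditionally independent binary answers and uniform lapses. Suppose every human mean profile lies in $\mathcal V\cap[\eta/2,1-\eta/2]^d$, where $\mathcal V$ is the $r_0$-dimensional row space of the twins' mean matrix. This set has a Euclidean $1$-net with at most $(1+2\sqrt d)^{r_0}$ points.

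Let $Q$ be the uniform mixture of the product laws at the net points. Convexity of relative entropy and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ give
$$
\mathrm{KL}(P\|Q)\le r_0\log(1+2\sqrt d)+4/\eta .
$$
Theorem 4.1 then applies with no diffuseness or conditioning assumption.

## 5 Finite-sample Calibration

Learning $m^Q$ can require exponentially many twins. Example 3.1 shows that fitting a restricted class to the twins can fail. We now show how to compete with a restricted class using polynomially many twins.

### 5.1 Setup

We observe i.i.d. twin sheets $\widetilde Y_1,\dots,\widetilde Y_n\sim Q$, so each twin answers each question once. In this section $Q$ need not be noisy.

**Predictor class.** Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_d$, where $\mathcal F_j$ is a closed set of maps $\mathcal A^{d-1}\to[0,1]$. Assume that for some $v\ge1$, all $j$ and $n$, and all points $x_1,\dots,x_n$,
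$$
\mathbb E\sup_{f\in\mathcal F_j}\frac1n\sum_{t=1}^n\epsilon_tf(x_t)\le\sqrt{v/n},\tag{2}
$$
where the $\epsilon_t$ are independent random signs. Write $\operatorname{Reg}_P(g;\mathcal F)=R_P(g)-\min_{f\in\mathcal F}R_P(f)$. The class need not contain either Bayes rule.

**Coverage defect.** Let $B\in[0,\infty]$ satisfy $|f(x)-f(x')|\le B\|x-x'\|_2/\sqrt d$ for all $f\in\bigcup_j\mathcal F_j$ and $x\ne x'$. Set $\rho(y,y)=0$, and otherwise
$$
\rho(y,y')=\min\big\{1,\ 4(1+B)\|y-y'\|_2/\sqrt d\big\}.
$$
For $\bar a\ge1$, let $\tau_{\bar a}$ be the minimum of $\mathbb E\rho(Y,Y')$ over all laws $P'\le\bar aQ$ and all couplings of $Y\sim P$ with $Y'\sim P'$.

The defect is zero when $P\le\bar aQ$. The choice $B=\infty$ is always allowed and gives the uncovered mass $\sum_y(P(y)-\bar aQ(y))_+$. For bounded $B$, the defect is small whenever humans can be matched to a subpopulation of twins that differs from them on a small fraction of answers.

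**Lapse paths.** Both methods add artificial lapses. A *path* is an i.i.d. sequence $(J_k,Z_k)_{k\ge0}$, with $J_k$ uniform on $[d]$ and $Z_k\sim\pi_{J_k}$. Given $y^0=y$, obtain $y^{k+1}$ from $y^k$ by overwriting answer $J_k$ with $Z_k$. The loss of $f$ at step $k$ is
$$
\ell_k(f;y)=\big(f_{J_k}(y^k_{-J_k})-y^k_{J_k}\big)^2 .
$$

### 5.2 List-and-transfer

Fix a list size $L\ge3$. Put $\alpha=\min\{1,\,2\psi(\log L/\sqrt N)/\log L\}$ and $\theta=1-\alpha$, and define
$$
S_k(f;y)=\sum_{k'\ge k}\theta^{k'-k}\ell_{k'}(f;y),\qquad \bar\ell(f;y)=\alpha\,\mathbb E_{\rm path}S_0(f;y)\in[0,1].
$$
The algorithm learns a short list of rules that serve different kinds of twins. Each human's own reference answers then determine how the list is weighted.

> **Algorithm 1: List-and-transfer**
>
> **Require:** twin sheets, class $\mathcal F$, list size $L$.
>
> 1. Form $L$ disjoint batches of $\lfloor n/L\rfloor$ twins, and set $c_0\equiv1$.
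> 2. For $i=1,\dots,L$, choose $f^i\in\mathcal F$ to maximize the sum of $\big(c_{i-1}(\widetilde Y)-\bar\ell(f;\widetilde Y)\big)_+$ over batch $i$. Set $c_i=\min\{c_{i-1},\bar\ell(f^i;\cdot)\}$.
> 3. Given a target $j$ and references $y_{-j}$, draw a path with $J_0=j$. Output $\sum_iw_if^i_j(y_{-j})$, where the weights $w_i\propto\exp\{-\theta S_1(f^i;y)/2\}$ sum to one.

Step 3 never reads $y_j$, because that answer is overwritten in $y^1$.

**Theorem 5.1 (Cold-start learning from twins alone).** *Suppose Assumption 3.1 and (2) hold, and $3\le L\le n$. For every $Q$ and every $\bar a\ge1$, Algorithm 1 satisfies*
$$
\mathbb E\operatorname{Reg}_P(\widehat g;\mathcal F)\le9\,\psi\!\left(\frac{\log L}{\sqrt{\eta d}}\right)+\frac{2\bar a}L+12\bar a\sqrt{\frac{vL}n}+2\tau_{\bar a}.
$$

**Discussion.** For $\varepsilon\le1/2$, take $L=\lceil6\bar a/\varepsilon\rceil$. The expected regret is at most $\varepsilon+2\tau_{\bar a}$ once
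$$
n\ge C\,\frac{\bar a^3v}{\varepsilon^3}\qquad\text{and}\qquad d\ge C\,\frac{\log^2(\bar a/\varepsilon)\log(1/\varepsilon)}{\eta\varepsilon^2},
$$
where $C$ is an absolute constant. A richer class requires more twins, but no more answers from any human. By Proposition 3.1(b), applied with the class consisting of that family's Bayes rules, the dependence on $\eta d$ is optimal up to logarithms among methods trained only on twins.

### 5.3 Reweight-and-transfer

Step 2 of Algorithm 1 is a nonconvex problem, and we do not claim that it can be solved in polynomial time. Human reference data allow us to avoid it. Suppose we also observe $n$ i.i.d. human sheets with the target removed. These may depend on the twins, for example through pairing.

> **Algorithm 2: Reweight-and-transfer**
>
> **Require:** twin sheets, human reference sheets, target $j$, horizon $h$.
>
> 1. Draw $k$ uniformly from $\{0,\dots,h-1\}$ and a path with $J_k=j$. Use this one path for all sheets. Give every twin weight $1/n$.
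> 2. For $i=h-1,h-2,\dots,k$:
>    - Let $\widehat f^{\,i}$ minimize the weighted loss $\ell_i$ over the twins.
>    - If $i>k$, let $f^{\circ i}$ minimize the average loss $\ell_i$ over the humans. Put $D_i=\ell_i(\widehat f^{\,i};\cdot)-\ell_i(f^{\circ i};\cdot)$, and multiply the weight of twin $t$ by $\exp\{D_i(\widetilde Y_t)/4\}$.
> 3. Output the map $y_{-j}\mapsto\widehat f^{\,k}_j(y^k_{-j})$.

Each minimization is a least-squares fit over the single class $\mathcal F_{J_i}$. For $i>k$ the target answer has already been overwritten, so no human target data are used.

**Theorem 5.2 (Cold-start learning by weighted regression).** *Suppose Assumption 3.1 and (2) hold, and each $\mathcal F_j$ is convex. For every $Q$, every $\bar a\ge1$ and every integer $h\ge1$, Algorithm 2 uses fewer than $2h$ least-squares fits and satisfies*
$$
\mathbb E\operatorname{Reg}_P(\widehat g;\mathcal F)\le\frac{4\log(2\bar a)}h+\frac h{\sqrt{\eta d}}+17\sqrt{\frac{\bar av}n}+2\tau_{\bar a}.
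$$

**Discussion.** For $N\ge1$, the choice $h=\lceil2N^{1/4}\sqrt{\log(2\bar a)}\rceil$ makes the first two terms $O(N^{-1/4}\sqrt{\log(2\bar a)})$. This is slower in $d$ than Theorem 5.1. The dependence on $n$ is better: it is the usual uniform-convergence bound for $n/\bar a$ *labeled humans*.

## 6 Discussion

**Summary of contributions.** Under lapse noise, and on average over targets, cold-start calibration does not require linear structure. For simulators with a margin, its minimax cost is of order $\psi(K/\sqrt d)$ when $K\ge1$. Under coverage, polynomially many twins can replace human target labels for any class satisfying (2).

**Practical guidance.** The required questionnaire length grows only polylogarithmically in $\bar a$, while uncovered humans contribute directly to the error bound. This favors diverse persona pools, even if many personas are unrealistic. Example 3.1 warns against fitting one linear model to such a pool without reweighting.

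**Limitations and future directions.** Our results are theoretical, and we have not tested the algorithms on survey data. The explicit constants are informative only for long questionnaires. A simulator with a constant independent bias on every question has $K$ of order $d$, where Theorem 4.1 is vacuous. We also do not show how to verify coverage without target data.

Two questions remain open. One is whether a single efficient method can combine the dependence on $d$ in Theorem 5.1 with the dependence on $n$ in Theorem 5.2. The other is whether human reference data can improve the rate of Proposition 3.1 under a bounded density ratio.

**Broader impact.** An average guarantee does not certify a particular question. Questions chosen because they are unusual or consequential may still need to be put to people.

## A Proofs

We use the following standard facts (Boucheron et al., 2013).

- **Pinsker:** $\mathrm{KL}\ge2\,\mathrm{TV}^2$.
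- **Donsker–Varadhan:** $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$.
- **Bounded differences:** if $X$ is a function of independent variables and changing the $i$th moves it by at most $b_i$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le\exp(\lambda^2\sum_ib_i^2/8)$ and $\operatorname{Var}X\le\frac12\sum_ib_i^2$.
- **Symmetrization and contraction:** the expected one-sided uniform deviation of an i.i.d. average is at most twice the Rademacher average. Composing with $C$-Lipschitz maps, which may depend on the data point, multiplies the Rademacher average by at most $C$.

We also use $x_+^2\le4e^{x-2}$ and $x_+\le e^{\lambda x-1}/\lambda$ for $\lambda>0$. Marginal probabilities are written $P(y_{-j})$.

### A.1 Proof of Lemma 3.1

Let $\xi_j$ indicate a lapse at question $j$. Then $\Pr(Y=y,\xi_j=1)=\eta\pi_j(y_j)P(y_{-j})$, so
$$
PT(y)=\frac1d\sum_j\pi_j(y_j)P(y_{-j})=\mathbb E\Big[\mathbf 1\{Y=y\}\frac{\sum_j\xi_j}N\Big].
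$$
Hence $PT\ll P$ and $s_P(Y)=\mathbb E[\sum_j\xi_j/N-1\mid Y]$. The sum $\sum_j\xi_j$ is binomial with mean $N$, so $s_P$ has mean zero. Jensen's inequality gives the variance bound, and also
$$
\mathbb E_Pe^{\lambda s_P}\le\exp\{N(e^{\lambda/N}-1-\lambda/N)\}\le e^{\lambda^2/N},
$$
since $e^x\le1+x+x^2$ for $x\le1$.

Put $\Lambda=\log(e\sqrt N/\kappa)\in[1,N]$, so that $\alpha_\kappa=2\sqrt{\Lambda/N}$. Taking $\lambda=\sqrt{N\Lambda}\le N$,
$$
\mathbb E_P(\pm s_P-\alpha_\kappa)_+\le\frac{e^{\Lambda-2\Lambda}}{e\sqrt{N\Lambda}}\le\frac{\kappa}{e^2N}.
$$
Adding the two signs proves (1). $\square$

### A.2 A Comparison Lemma

Let $F$ be continuous and convex on $[0,\infty)$ and differentiable on $(0,\infty)$, with $F(0)=0$. Put $\varphi=F'$ and $\chi(r)=rF'(r)-F(r)$, with $\chi(0)=0$. For $P\ll Q$, let $r=P/Q$ and define
$$
D_F(P\|Q)=\mathbb E_QF(r),\qquad I_j=D_F(P\|Q)-D_F(P_{-j}\|Q_{-j}).
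$$

**Lemma A.1.** *If $P\ll Q$ are both $\eta$-noisy, then*
$$
\frac1d\sum_jI_j\le-\mathbb E_P[s_P\varphi(r)]+\mathbb E_Q[s_Q\chi(r)].
$$

*Proof.* The law $PT$ is the average of the laws $P_{-j}\otimes\pi_j$, and likewise for $QT$. Joint convexity of $D_F$ gives
$$
D_F(PT\|QT)\le\frac1d\sum_jD_F(P_{-j}\|Q_{-j}).
$$

For $r>0$, the tangent line to $F$ at $r$ gives $q'F(p'/q')\ge p'\varphi(r)-q'\chi(r)$ whenever $p'\ge0$ and $q'>0$. Both sides are read as zero when $p'=q'=0$. Apply this with $p'=PT(y)$, $q'=QT(y)$ and $r=r(y)$ at each $y$ with $P(y)>0$. At any other $y$ we have $PT(y)=0$, and $y$ contributes zero to both sides of the resulting sum. Thus
$$
D_F(PT\|QT)\ge\mathbb E_P[(1+s_P)\varphi(r)]-\mathbb E_Q[(1+s_Q)\chi(r)].
$$
Since $\mathbb E_P\varphi(r)-\mathbb E_Q\chi(r)=D_F(P\|Q)$, the two displays prove the claim. $\square$

### A.3 Proof of Proposition 3.1

**Part (a).** We may assume $\bar a>1$ and $1+\log\bar a\le\sqrt N$. Take $F(r)=r\log r$, so that $I_j=\mathbb E_P\mathrm{KL}(P(\cdot\mid Y_{-j})\|Q(\cdot\mid Y_{-j}))$. Answers lie in $[0,1]$, so conditional means differ by at most the conditional total variation. Pinsker's inequality and Lemma A.1 give
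$$
2\operatorname{Reg}_P(m^Q)\le-\mathbb E_P[s_P\log r]+\mathbb E_Ps_Q .
$$
Since $r\le\bar a$ and $\mathbb E_Pr^{-1}\le1$, we have $\mathbb E_P\log^2r\le\log^2\bar a+1$. By Cauchy–Schwarz, the first term is at most $(1+\log\bar a)/\sqrt N$.

Donsker–Varadhan, applied to $\lambda s_Q$ with $\lambda=\sqrt{N\log\bar a}\le N$, bounds the second term by $2\sqrt{\log\bar a/N}\le(1+\log\bar a)/\sqrt N$.

**Part (b).** Let $b=\lfloor\min\{\log_2\bar a,\sqrt N\}\rfloor$ and $k=\lfloor(1-\eta)(d-1)\rfloor$. Fix vectors $a_1,\dots,a_d\in\mathbb F_2^{k+b}$, and let $a_j'$ consist of the first $k$ coordinates of $a_j$.

Under $Q$, draw $x$ uniformly from $\mathbb F_2^{k+b}$ and answer question $j$ with $\langle a_j,x\rangle$, before lapses. Let $P_z$ be the same law conditioned on the last $b$ coordinates of $x$ being $z$. Then $Q$ is the average of the $2^b$ laws $P_z$, so $P_z\le\bar aQ$.

For a rule that does not depend on $z$, the average of $R_{P_z}(g)$ equals $R_Q(g)\ge R_Q(m^Q)$. Let $O$ be the set of references without a lapse. Given the references, the target bit is determined under $Q$ if $a_j\in\operatorname{span}\{a_i:i\in O\}$, and it is uniform otherwise. The same holds under $P_z$ with the vectors $a_i'$. The conditional variances of $Y_j$ in the two cases differ by $(1-\eta)^2/4\ge1/16$.

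Now draw the $a_j$ independently and uniformly. Let $u(i,k)$ be the probability that a uniform vector in $\mathbb F_2^k$ lies in the span of $i$ others, and put $\delta_i=u(i,k)-u(i,k+b)\ge0$. The expected gap between $R_Q(m^Q)$ and the average Bayes risk of the $P_z$ is at least
$$
\frac1{16}\sum_i\Pr\{\mathrm{Bin}(d-1,1-\eta)=i\}\,\delta_i .
$$

Counting rank increments gives $\sum_{i\ge0}(1-u(i,k))=k$, and hence $\sum_i\delta_i=b$. We also have $\delta_i\le u(i,k)\le2^{i-k}$. Furthermore $\delta_i\le2^{k+b-i}$, which bounds the probability that $i$ vectors fail to span $\mathbb F_2^{k+b}$. The indices $k-2\le i\le k+b+2$ therefore carry at least $b-\frac12\ge b/2$ of the sum.

These indices lie within $4\sqrt N$ of the binomial mean $\mu$, and the binomial variance $\sigma^2$ lies in $[N/4,N]$. The local limit theorem states that $\sigma\Pr\{\mathrm{Bin}=i\}$ is within $C/\sigma$ of the standard normal density at $(i-\mu)/\sigma$, for an absolute constant $C$ (see Pitman, 1997). Each of these probabilities is thus at least $c'/\sqrt N$ when $N\ge N_0$. Some choice of the $a_j$ achieves at least the expected gap, which proves the claim. $\square$

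### A.4 Proof of Theorem 4.1

The first inequality holds because answers lie in $[0,1]$. For the second, put $\kappa=1+K$ and assume $\kappa\le\sqrt N$, since otherwise the bound exceeds one. Let $\Gamma=e^{\sqrt N}$ and take
$$
F(r)=r\log r-(r+\Gamma)\log(1+r/\Gamma).
$$
Then $\varphi(r)=-\log(1/r+1/\Gamma)$ is increasing, and $\chi(r)=\Gamma\log(1+r/\Gamma)\in[0,r]$.

**Step 1: From $I_j$ to total variation.** Fix $y_{-j}$ with $P(y_{-j})>0$. Let $p$ and $q$ be the conditional laws of answer $j$ under $P$ and $Q$. Put $\bar r=P(y_{-j})/Q(y_{-j})$ and $\bar p=(\bar rp+\Gamma q)/(\bar r+\Gamma)$. Direct expansion, followed by Pinsker's inequality, gives
$$
\sum_aq(a)F\Big(\bar r\frac{p(a)}{q(a)}\Big)-F(\bar r)=\bar r\,\mathrm{KL}(p\|\bar p)+\Gamma\,\mathrm{KL}(q\|\bar p)\ge\frac{2\bar r\,\Gamma}{\bar r+\Gamma}\mathrm{TV}^2(p,q).
$$
Multiplying by $Q(y_{-j})$ and summing yields $I_j\ge2\mathbb E_P[\mathrm{TV}^2(p,q)\,\Gamma/(\bar r+\Gamma)]$.

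Next, $x/(x+\Gamma)\le\log(1+x)/\log(1+\Gamma)$ for all $x\ge0$. This follows from concavity when $x\le\Gamma$, and the right side is at least one otherwise. By data processing and Jensen's inequality,
$$
\mathbb E_P\log(1+\bar r)=\mathbb E_P\log\bar r+\mathbb E_P\log(1+1/\bar r)\le K+\log2\le\kappa .
$$
The same bound holds with $r$ in place of $\bar r$. Since $\mathrm{TV}\le1$, we conclude that
$$
\mathbb E_P\mathrm{TV}^2(p,q)\le\frac{I_j}2+\mathbb E_P\frac{\bar r}{\bar r+\Gamma}\le\frac{I_j}2+\frac\kappa{\sqrt N}.\tag{3}
$$

**Step 2: The twin term.** We have $\mathbb E_Qe^{\lambda(s_Q)_+}\le2e^{\lambda^2/N}$ for $0<\lambda\le N$. Donsker–Varadhan with $\lambda=\sqrt{\kappa N}$ gives
$$
\mathbb E_Q[s_Q\chi(r)]\le\mathbb E_P(s_Q)_+\le\frac\kappa\lambda+\frac\lambda N=2\sqrt{\frac\kappa N}.
$$

**Step 3: The human term.** Write $\varphi=\varphi(r)$. Since $\mathbb E_Pe^{-\varphi}\le2$, we have $\mathbb E_P\varphi_-^2\le8/e^2$, and hence $\mathbb E_P|s_P|\varphi_-\le1.1/\sqrt N$.

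Also $\varphi_+\le\min\{\log(1+r),\sqrt N\}$. By (1),
$$
\mathbb E_P|s_P|\varphi_+\le\alpha_\kappa\kappa+\sqrt N\,\mathbb E_P(|s_P|-\alpha_\kappa)_+\le2\psi\Big(\frac\kappa{\sqrt N}\Big)+\frac\kappa{3\sqrt N}.
$$

Average (3) over $j$ and apply Lemma A.1. Because $\kappa\ge1$, the result is at most
$$
\psi\Big(\frac\kappa{\sqrt N}\Big)+\Big(\frac16+0.55+1+1\Big)\frac\kappa{\sqrt N}\le4\psi\Big(\frac\kappa{\sqrt N}\Big).\qquad\square
$$

### A.5 Proof of Theorem 4.2

The upper bound follows from Theorem 4.1 and $\psi(Cx)\le C\psi(x)$ for $C\ge1$.

For the lower bound, monotonicity in $K$ lets us assume $K\le\sqrt d$. Put $\Lambda=\log(e\sqrt d/K)$ and $b=2\log(1/\gamma)$, and note that $\gamma\le1/4$. We construct a random human law in which some respondents carry hidden preferences. These respondents can sometimes be recognized from their references, but their preference on the target cannot be learned.

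**Step 1: Hidden preferences.** For $\sigma\in\{\pm1\}^d$, let $W(\cdot\mid u,\sigma)$ be the product law with factors
$$
q_j(\cdot\mid u)+\gamma\sigma_j(\delta_1-\delta_0).
$$
Every factor is at least $\eta\pi_j+\gamma$ pointwise. Averaging over uniform $\sigma$ recovers $q(\cdot\mid u)=\bigotimes_jq_j(\cdot\mid u)$.

For fixed $u$, draw $\sigma$ uniformly and $Y\sim W(\cdot\mid u,\sigma)$. Let $\iota=\log\{W(Y\mid u,\sigma)/Q(Y)\}$. By Pinsker's inequality in each coordinate, its mean satisfies
$$
\bar\iota=\mathbb E_\sigma\mathrm{KL}\big(W(\cdot\mid u,\sigma)\,\|\,q(\cdot\mid u)\big)+\mathrm{KL}\big(q(\cdot\mid u)\,\|\,Q\big)\ge2\gamma^2d .
$$
The pairs $(\sigma_j,Y_j)$ are independent, and changing one of them moves $\iota$ by at most $b$.

**Step 2: Choosing a threshold.** Define
$$
G_u(t)=\mathbb E\log(1+e^{\iota-t}),\qquad H_u(t)=-G_u'(t)=\mathbb E\frac{e^{\iota-t}}{1+e^{\iota-t}} .
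$$
Both functions are decreasing, $H_u\le G_u$, and $G_u(\bar\iota-\sqrt d)\ge\sqrt d$.

For $\lambda=\sqrt{\Lambda/d}\le1$, we have $\log(1+z)\le z^\lambda/\lambda$. The bounded-differences inequality then gives
$$
G_u\big(\bar\iota+(1+b^2/8)\sqrt{d\Lambda}\big)\le\sqrt d\,e^{-\Lambda}=K/e .
$$
Thus, starting from $\bar\iota-\sqrt d$, the function $\log G_u$ falls by at least $\Lambda$ by the time $G_u$ reaches $K/e$. This takes an interval of length at most $(2+b^2/8)\sqrt{d\Lambda}$.

Apply the mean value theorem on that interval and round the resulting point down to an integer. Rounding down increases both functions, and it increases $G_u$ by a factor of at most $e$. For $d\ge d_\gamma$, we obtain an integer $t\ge\gamma^2d$ with
$$
G_u(t)\ge\frac Ke,\qquad H_u(t)\ge c_1\sqrt{\frac\Lambda d}\,G_u(t),\qquad c_1=\frac1{e(2+b^2/8)}.\tag{4}
$$
Let $t(u)$ be the smallest such integer. It is measurable in $u$, and it is bounded because $\iota\le bd$.

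**Step 3: The random population.** For each integer $t$, define
$$
\nu_t(du)=\mathbf 1\{t(u)=t\}\frac{K/e}{G_u(t)}\,\nu(du),
$$
and let $\mu_t$ be its total mass. Then $\sum_t\nu_t\le\nu$ and $\sum_t\int G_u(t)\,\nu_t(du)=K/e$.

Keep only those $t$ with $\mu_t\ge e^{-t}$. The discarded measures have total mass at most $2e^{-\gamma^2d}$. For each kept $t$, draw $n_t=\lceil\mu_te^t\rceil$ *types* $(u_i,\sigma_i)$, all independently, with $u_i\sim\nu_t/\mu_t$ and $\sigma_i$ uniform. Give each the weight $w_i=\mu_t/n_t\in[e^{-t}/2,e^{-t}]$. With $W_i=W(\cdot\mid u_i,\sigma_i)$, set
$$
P=P_0+\sum_iw_iW_i,\qquad P_0=\int q(\cdot\mid u)\Big(\nu-\sum_{t\text{ kept}}\nu_t\Big)(du).
$$
Every realization of $P$ is an $\eta$-noisy probability law and satisfies $P(y)\ge\gamma P(y_{-j})$. Moreover,
$$
\mathbb EP(y)=Q(y),\qquad \mathbb E[P(y)\mid u_i,\sigma_i]\le Q(y)+w_iW_i(y).\tag{5}
$$

**Step 4: The divergence is small.** Split $\sum_yP(y)\log\{P(y)/Q(y)\}$ according to the components of $P$. By Jensen's inequality and (5), the $P_0$ part has nonpositive expectation. Applying Jensen's inequality to the $i$th part conditionally on type $i$ gives
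$$
\mathbb E\,\mathrm{KL}(P\|Q)\le\sum_iw_i\,\mathbb E\sum_yW_i(y)\log\Big(1+\frac{w_iW_i(y)}{Q(y)}\Big)\le\sum_t\int G_u(t)\,\nu_t(du)=\frac Ke .
$$

The ratio $P/Q$ always lies in $[\gamma^d,\gamma^{-d}]$. Replacing type $i$ moves $P$ by at most $2w_i$ in $\ell_1$, so it moves the divergence by at most $2w_i(1+d\log(1/\gamma))\le2bdw_i$. The variance of the divergence is therefore at most $2b^2d^2e^{-\gamma^2d}$. By Chebyshev's inequality and $K\ge1$,
$$
\Pr\{\mathrm{KL}(P\|Q)>K\}\le6b^2d^2e^{-\gamma^2d}.\tag{6}
$$

**Step 5: The regret is large.** Fix $j$. Condition on the method's randomness and on everything about the types except the signs $(\sigma_{ij})_i$. This fixes $P_{-j}$ and $\widehat g_j$. The Bayes rule $m_j^P(y_{-j})$ is then a fixed quantity plus
$$
\gamma\sum_i\sigma_{ij}\frac{w_iW_i(y_{-j})}{P(y_{-j})}.
$$
The signs are independent and uniform, and the squared error is at least the conditional variance of this sum. Hence
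$$
\mathbb E\,\mathbb E_P(\widehat g_j-m^P_j)^2\ge\gamma^2\,\mathbb E\sum_i\sum_{y_{-j}}\frac{w_i^2W_i(y_{-j})^2}{P(y_{-j})}\ge\gamma^3\,\mathbb E\sum_i\sum_y\frac{w_i^2W_i(y)^2}{P(y)} .
$$
The last step uses $W_i(y_{-j})^2\ge\sum_{y_j}W_i(y)^2$ and $P(y)\ge\gamma P(y_{-j})$.

Apply Jensen's inequality to $1/P(y)$ conditionally on type $i$, and use (5) and $w_i\ge e^{-t}/2$. The right side is at least
$$
\frac{\gamma^3}2\sum_{t\text{ kept}}\int H_u(t)\,\nu_t(du)\ge\frac{\gamma^3}2\Big(\frac{c_1}eK\sqrt{\frac\Lambda d}-2e^{-\gamma^2d}\Big),
$$
by (4) and $H_u\le1$.

Average over $j$. Regret is at most one, so removing the event in (6) lowers its expectation by at most that event's probability. Finally, $K\sqrt{\Lambda/d}=\psi(K/\sqrt d)\ge d^{-1/2}$, which dominates both exponentially small terms for $d\ge d_\gamma$. $\square$

### A.6 Proof of Theorem 5.1

Put $\kappa=\log L\ge1$. We may assume $9\psi(\kappa/\sqrt N)<1$, in which case $\kappa<\sqrt N$ and $\alpha=\alpha_\kappa<1$. Let $f$ minimize $R_P$ over $\mathcal F$, and define
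$$
\Delta(y)=\big(c_L(y)-\bar\ell(f;y)\big)_+\in[0,1].
$$
Steps 1–3 condition on the twins.

**Step 1: A one-step inequality.** Averaging over the target makes $J_0$ uniform, so $R_P(\widehat g)=\mathbb E\,\ell_0(\widehat g;Y)$. Define
$$
U_k=-2\log\Big(\frac1L\sum_ie^{-S_k(f^i;y)/2}\Big)\in[0,1/\alpha].
$$
For $a\in[0,1]$, the map $x\mapsto e^{-(x-a)^2/2}$ is concave on $[0,1]$. Using $S_0=\ell_0+\theta S_1$, and then concavity of $z\mapsto z^\theta$, we get
$$
e^{-\ell_0(\widehat g;y)/2}\ge\frac{\sum_ie^{-S_0(f^i;y)/2}}{\sum_ie^{-\theta S_1(f^i;y)/2}}\ge e^{-(U_0-\theta U_1)/2}.
$$
Therefore
$$
\ell_0(\widehat g;y)-\ell_0(f;y)\le\{U_0-S_0(f;y)\}-\theta\{U_1-S_1(f;y)\}.\tag{7}
$$

**Step 2: Near-stationarity.** Let $V(y)=\mathbb E_{\rm path}[U_0-S_0(f;y)]$. Since $U_0\le\min_iS_0(f^i;y)+2\kappa$,
$$
|V|\le1/\alpha,\qquad V\le2\kappa+\Delta/\alpha .
$$
The path from step 1 onward is a fresh path started at $Y^1\sim PT$. Taking expectations in (7) gives
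$$
R_P(\widehat g)-R_P(f)\le\mathbb E_PV-\theta\,\mathbb E_{PT}V=\mathbb E_P[V\,(\alpha-\theta s_P)].
$$
Let $\omega$ be $\alpha-\theta s_P$ clipped to $[0,2\alpha]$. Clipping changes it by at most $(|s_P|-\alpha)_+$, and $V\omega\le4\alpha\kappa+2\Delta$. By (1) and $\alpha\ge2/\sqrt N$,
$$
R_P(\widehat g)-R_P(f)\le4\alpha\kappa+2\mathbb E_P\Delta+\frac\kappa{3N\alpha}\le9\psi\Big(\frac\kappa{\sqrt N}\Big)+2\mathbb E_P\Delta .\tag{8}
$$

**Step 3: From humans to twins.** Running the same path from $y$ and $y'$ does not increase their difference in any coordinate. For any $f'\in\mathcal F$,
$$
|\ell_k(f';y)-\ell_k(f';y')|\le2B\frac{\|y-y'\|_2}{\sqrt d}+2|y_{J_k}-y'_{J_k}|.\tag{9}
$$
Averaging over the path shows that $\bar\ell(f';\cdot)$ changes by at most $2(1+B)\|y-y'\|_2/\sqrt d$. The same is then true of $c_L$. Hence $|\Delta(y)-\Delta(y')|\le\rho(y,y')$, and
$$
\mathbb E_P\Delta\le\bar a\,\mathbb E_Q\Delta+\tau_{\bar a}.\tag{10}
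$$

**Step 4: The list covers the twins.** Let $n_0=\lfloor n/L\rfloor\ge n/(2L)$. For a fixed path and step $k$, the loss $\ell_k(f';\cdot)$ depends only on $f'_{J_k}$. By (2) and contraction, these losses have Rademacher average at most $2\sqrt{v/n_0}$ on any $n_0$ sheets.

The function $\bar\ell$ is an average of such losses over paths and steps. A supremum of averages is at most the average of suprema, so the same bound holds for $\bar\ell$. By contraction, it also holds for $(c_{i-1}-\bar\ell(f';\cdot))_+$ when $c_{i-1}$ is fixed.

Batch $i$ is independent of $c_{i-1}$. Empirical optimality of $f^i$ and symmetrization therefore give
$$
\mathbb E\,\mathbb E_Q(c_{i-1}-c_i)\ge\mathbb E\,\mathbb E_Q\big(c_{i-1}-\bar\ell(f;\cdot)\big)_+-4\sqrt{v/n_0}\ge\mathbb E\,\mathbb E_Q\Delta-4\sqrt{v/n_0}.
$$
The left sides sum over $i$ to at most one. Thus $\mathbb E\,\mathbb E_Q\Delta\le1/L+6\sqrt{vL/n}$. Combining this with (8) and (10) proves the theorem. $\square$

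### A.7 Proof of Theorem 5.2

When the target is uniform, the path is i.i.d. and independent of $k$. For the analysis, run the loop all the way to $i=0$, with every update, using the complete human sheets. This leaves $\widehat f^{\,k}$ unchanged and makes the whole sequence of fits independent of $k$. Let $f$ minimize $R_P$ over $\mathcal F$.

**Step 1: Reduction to the $D_i$.** Unless $J_k$ occurs among $J_0,\dots,J_{k-1}$, the loss of the output equals $\ell_k(\widehat f^{\,k};Y)$. Given $k$, the exception has probability at most $k/d$.

Lemma 3.1 gives $\mathrm{TV}(PT,P)\le1/(2\sqrt N)$, and $T$ does not increase total variation. Hence
$$
\mathbb E\,\ell_i(f;Y)=R_{PT^i}(f)\le R_P(f)+\frac i{2\sqrt N}.
$$
Given the path, symmetrization and contraction show that the expected loss $\ell_i$ of $f^{\circ i}$ exceeds that of $f$ by at most $4\sqrt{v/n}$. Since $\mathbb Ek\le h/2$ and $\sqrt N\le d$,
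$$
\mathbb E\operatorname{Reg}_P(\widehat g;\mathcal F)\le\frac h{\sqrt N}+4\sqrt{\frac vn}+\frac1h\sum_{i<h}\mathbb E\,\mathbb E_PD_i .\tag{11}
$$

Let $P'\le\bar aQ$ and its coupling with $P$ attain $\tau_{\bar a}$. Inequality (9) is uniform over the class, and $|D_i|\le1$. It follows that
$$
\mathbb E\,\mathbb E_PD_i\le\mathbb E\,\mathbb E_{P'}D_i+2\tau_{\bar a}.\tag{12}
$$

**Step 2: The total weight does not grow.** Write $\langle\cdot\rangle$ for the normalized weighted average over twins just before update $i$. Let $\zeta$ be the difference between the predictions of $\widehat f^{\,i}$ and $f^{\circ i}$ at step $i$. First-order optimality over the convex class gives $\langle D_i\rangle\le-\langle\zeta^2\rangle$. Also $D_i^2\le4\zeta^2$. Thus
$$
\langle e^{D_i/4}\rangle\le1+\frac{\langle D_i\rangle}4+\frac{\langle D_i^2\rangle}{16}\le1 .
$$
Consequently $n^{-1}\sum_t\exp\{\sum_iD_i(\widetilde Y_t)/4\}\le1$. By Jensen's inequality, every nonempty set $G$ of twins satisfies
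$$
\frac1{|G|}\sum_{t\in G}\sum_{i<h}D_i(\widetilde Y_t)\le4\log\frac n{|G|}.\tag{13}
$$

**Step 3: A hidden human-like subsample.** Independently place twin $t$ in $G$ with probability $P'(\widetilde Y_t)/(\bar aQ(\widetilde Y_t))$. Then $|G|\sim\mathrm{Bin}(n,1/\bar a)$. Given $G$ and the path, the sheets in $G$ are i.i.d. from $P'$.

Each $D_i$ is a difference of two losses from the class. Two uniform deviation bounds therefore show that $\mathbb E_{P'}D_i$ exceeds the average of $D_i$ over $G$ by at most $8\sqrt{v/|G|}$ in conditional expectation. This holds however the fits depend on the data.

By the Chernoff bound, $|G|\ge n/(2\bar a)$ except with probability at most $e^{-n/(8\bar a)}\le1.3\sqrt{\bar a/n}$. Use (13) on this event and $D_i\le1$ off it. This gives
$$
\frac1h\sum_{i<h}\mathbb E\,\mathbb E_{P'}D_i\le\frac{4\log(2\bar a)}h+(8\sqrt2+1.3)\sqrt{\frac{\bar av}n}.
$$
Substituting into (11) and (12), and using $4+8\sqrt2+1.3<17$, completes the proof. $\square$
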